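# A Counting Proof of the Thapa–Ong–Johnson–Li Rates for Two-Sender Index Coding, with a Finite-Length Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two-sender unicast index coding (TSUIC), each message is either private to one sender or common to both, so a problem splits into three single-sender sub-problems. Thapa, Ong, Johnson and Li related the optimal broadcast rate to the rates of these sub-problems by a case analysis of the interaction between them. We give a short, self-contained proof of one formula that contains all their asymptotic two-sender rates. As in their work, we assume that the interaction is fully participated, or that it is acyclic, or that no receiver of a common message knows a private message. The converse consists of a double count and a covering by random translates.

The proof also gives their finite-length rate results, with one exception. They assert that, under the last assumption, coding the sub-problems separately wastes at most two bits. We show that this is false for every message length, even with any other constant in place of two, and we prove it with a logarithmic term added. The additive cases extend to any number of senders when each message is held by one sender or by all.

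**Index Terms.** Index coding, multi-sender index coding, confusion graphs, optimal broadcast rate.

## I. Introduction

Suppose that several receivers listen to a noiseless broadcast, and that each wants one message and already holds some of the others. Index coding [1] asks how few bits suffice to serve them all. If the messages are spread over two senders, each sender can encode only what it holds, and the cost is the total number of bits sent. The receivers then form three groups, according to whether the requested message is at the first sender only, at the second only, or at both. Each group on its own is a single-sender problem. This paper concerns how the three single-sender rates determine the rate of the whole problem.

### A. Prior works

Ong, Ho and Lim [2] introduced index coding with several senders, and Thapa, Ong and Johnson [3] studied the two-sender unicast case. Thapa, Ong, Johnson and Li [4] proposed the decomposition above and sorted the possible interactions into five cases. Their main result, Theorems 4–8 with Proposition 2, is collected in [4, Table I]. It gives a rate or a bound for each case. Arunachala, Aggarwal and Rajan [5] completed the asymptotic table for fully-participated interactions, taking the first three cases from [4]. They also doubted a finite-length conjecture in an early draft of [4], but did not refute it.

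These works use the additivity of the asymptotic single-sender rate under a one-way interaction. Tahmasbi, Shahrasbi and Gohari [6] proved this additivity by typicality arguments. Arbabjolfaei and Kim [7] reproved it using fractional chromatic numbers of graph products. For the case in which only the two private groups form a cycle and the common group knows nothing about them, [4] develops a two-sender coloring of confusion graphs.

Exact additivity is known to fail at finite message length [6], [8]. Alon et al. [8] obtained an unbounded saving per copy for disjoint unions of problems in which several receivers may request the same message.

### B. Our work and contributions

1. **A short proof of the classification (Theorem 1).** One formula covers all five cases. Its proof uses two elementary lemmas and XOR codes, and takes no result from [3]–[7]. It yields every entry of [4, Table I] except the one in the next item.

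2. **A correction at finite message length (Theorem 2).** The first formula of [4, Theorem 5] says that the optimal codelength is within two bits of the sum of the three single-sender codelengths. We do not prove this formula, because it is false. We give counterexamples and a valid replacement. In [4] the asymptotic part of that theorem is deduced from the false formula, so Theorem 1 also repairs that deduction.

3. **An extension to multiple senders (Theorem 3).** When each message is held by one sender or by all, the same argument proves the asymptotic part of [4, Theorem 9] under a weaker hypothesis.

The two-sender rate values are due to [4] and [5], and XORing the codewords of sub-problems is the method of [4]. The covering lemma is standard and appears in [8, Theorem 1.1]. Our count adapts the usual bound on independent sets in a lexicographic product, the product used in [7]. What we add is a single count that handles both acyclicity and the constraint on the senders, the resulting common formula, and the unicast counterexamples.

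## II. Problem Definitions and Graphical Representation

### A. Problem setup

There are $N$ receivers, and receiver $r$ requests $x_r\in\{0,1\}^t$. The *side-information digraph* $D$ has an arc $(r,r')$, with $r\ne r'$, when receiver $r$ knows $x_{r'}$.

The receivers are partitioned into *parts* $V_1,V_2,V_3$, which may be empty. Let $n_i=|V_i|$, let $D_i$ be the sub-digraph induced by $V_i$, and let $\mathbf x_i$ be the block of messages requested in $V_i$. For $s\in\{1,2\}$, sender $S_s$ holds the *private* block $\mathbf x_s$ and the *common* block $\mathbf x_3$.

**Definition 1 (Codes and rates).** A *two-sender index code* is a pair of maps $F_s(\mathbf x_s,\mathbf x_3)\in\{0,1\}^{p_s}$, $s=1,2$, such that every receiver can always recover its message from the codeword $(F_1,F_2)$ and its side-information. Its length is $p=p_1+p_2$. The least possible value of $p/t$ is denoted by $\beta_t(D,G_o)$, where, as in [4], $G_o$ marks the constraint on the senders. For one sender holding all the messages, the corresponding quantity is $\beta_t(D)$. In both settings $\beta=\lim_{t\to\infty}\beta_t$, which exists because $t\beta_t$ is subadditive.

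Codes need not be linear. Logarithms are to base 2. For a fixed $t$ and $A\subseteq\{1,2,3\}$, we write
$$\ell_i=t\beta_t(D_i),\qquad \ell(A)=\sum_{i\in A}\ell_i .$$

### B. Representation of the interactions

**Definition 2 (Interaction digraph [4]).** The digraph $H$ on $\{1,2,3\}$ has an arc $i\to j$, with $i\ne j$, when some receiver in $V_i$ knows a message of $\mathbf x_j$. The interaction is *fully participated* if, for every arc $i\to j$, every receiver in $V_i$ knows all of $\mathbf x_j$.

We write $i\rightleftarrows j$ when both arcs are present, and $H[A]$ for the sub-digraph induced by $A$.

## III. Classification by Admissible Sets and the Main Results

**Definition 3 (Admissible set).** A set $A\subseteq\{1,2,3\}$ is *admissible* if $3\notin A$, or if no directed cycle can be reached from vertex 3 within $H[A]$. A cycle through 3 counts as reachable.

A proper subset is admissible unless it is a pair $\{i,3\}$ with $i\rightleftarrows3$. The full set is admissible exactly when $H$ is acyclic or no arc leaves 3. Indeed, the only possible cycle avoiding 3 is $1\rightleftarrows2$, and any arc leaving 3 reaches it.

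Put
$$L_t=\max_{A\text{ admissible}}\ell(A).$$
Table I evaluates $L_t$ in the five cases of [4], up to exchanging the senders. The table serves only for comparison and is not used in the proofs.

**Table I. The cases of [4] and their admissible sets**

| Case | Digraph $H$ | Maximal admissible sets | $L_t$ |
|---|---|---|---|
| I | acyclic | $\{1,2,3\}$ | $\ell_1+\ell_2+\ell_3$ |
| II-A | $1\rightleftarrows2$, no arc leaves 3 | $\{1,2,3\}$ | $\ell_1+\ell_2+\ell_3$ |
| II-B | $1\rightleftarrows3$ and $2\rightleftarrows3$ | $\{1,2\},\{3\}$ | $\max\{\ell_1+\ell_2,\ell_3\}$ |
| II-C | $1\rightleftarrows3$ but not $2\rightleftarrows3$ | $\{1,2\},\{2,3\}$ | $\ell_2+\max\{\ell_1,\ell_3\}$ |
| II-D | all others | the three pairs | $\max_{i\ne j}(\ell_i+\ell_j)$ |

**Theorem 1.** *Suppose that the interaction is fully participated, or that $\{1,2,3\}$ is admissible. Then for every $t\ge1$,*

- *(i) $t\beta_t(D,G_o)\le L_t$;*
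- *(ii) $t\beta_t(D,G_o)\ge\max\{\ell_1+\ell_2,\ \ell_3\}$;*
- *(iii) $t\beta_t(D,G_o)\ge L_t-3\log(2tN+2)$.*

*Consequently,*
$$\beta(D,G_o)=\max_{A\text{ admissible}}\ \sum_{i\in A}\beta(D_i).\tag{1}$$
*If this maximum is attained by a set $A$ with $H[A]$ acyclic, then also $\beta(D,G_o)=\beta(D)$.*

**Remark 1.** Theorem 1 gives the whole asymptotic column of [4, Table I], and it allows arbitrary participation in Cases I and II-A. The finite-length parts of [4, Theorems 6–8] follow from (i) and (ii):

- In Case II-B, the two bounds coincide.
- In Case II-C, (i) is the upper bound of [4], and it meets (ii) when $\ell_1\ge\ell_3$.
- In Case II-D, $L_t$ is at most the upper bound $\max\{\ell_1,\ell_3\}+\max\{\ell_2,\ell_3\}$ of [4], and (i) meets (ii) when $\ell_3\le\min\{\ell_1,\ell_2\}$.

The remaining entry concerns the integer
$$\epsilon=t\beta_t(D,G_o)-(\ell_1+\ell_2+\ell_3).$$
According to [4, Proposition 1 and Theorem 5], $\epsilon\in\{-2,-1,0\}$ whenever no arc of $H$ leaves 3. The next theorem replaces that statement.

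**Theorem 2.**

- *(i) If no arc of $H$ leaves 3, then for any participation and every $t\ge1$,*
$$-2-\lceil\log(tn_3+1)\rceil\le\epsilon\le0.$$
- *(ii) For all integers $t,K\ge1$ there are non-empty digraphs $D_1,D_2,D_3$ such that $\epsilon\le-K$, whatever arcs are placed between them.*

## IV. Confusion Graphs and a Covering Lemma

Let $E$ be a side-information digraph with $n$ vertices. Two message tuples are *confusable* at a receiver if they agree on its side-information and differ in its requested message. The *confusion graph* $\Gamma_t(E)$ has vertex set $\{0,1\}^{tn}$ and joins tuples that are confusable at some receiver [8], [9].

All receivers can decode exactly when confusable tuples get different codewords. Single-sender codes are therefore proper colorings, and
$$t\beta_t(E)=\lceil\log\chi(\Gamma_t(E))\rceil,\tag{2}$$
where $\chi$ is the chromatic number. Let $\alpha(\Gamma)$ be the largest size of an independent set in a graph $\Gamma$, and put $\rho(\Gamma)=|V(\Gamma)|/\alpha(\Gamma)$.

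**Lemma 1 (Covering).** *The graph $\Gamma_t(E)$ satisfies $\rho\le\chi\le(tn+1)\rho$.*

*Proof.* The first inequality holds because color classes are independent.

Confusability of $x$ and $x'$ depends only on $x\oplus x'$, so every translate of a largest independent set is independent. Choose $k=\lfloor(tn+1)\rho\rfloor>tn\rho$ translates independently and uniformly at random. Each contains a given tuple with probability $1/\rho$. The expected number of uncovered tuples is thus at most $2^{tn}e^{-k/\rho}<1$. Hence some $k$ independent sets cover the graph. ∎

We write $\chi_i,\alpha_i,\rho_i$ for the parameters of $\Gamma_t(D_i)$. All three equal 1 if $V_i$ is empty.

## V. The Optimal Broadcast Rate for TSUIC

### A. Lower bounds

Take any two-sender code and $s\in\{1,2\}$, and fix all messages outside $\mathbf x_s$. The other sender's transmission is then constant, and so is all side-information from outside $\mathbf x_s$. Hence
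$$F_s(\,\cdot\,,\mathbf x_3)\text{ is a single-sender code for }D_s,\text{ for every value of }\mathbf x_3.\tag{3}$$

**Lemma 2 (Double counting).** *Let $R\subseteq\{1,2,3\}$ contain 3. Suppose that no arc of $H$ leaves $R$ and that $H[R]$ is acyclic. Then every two-sender code of length $p$ satisfies*
$$2^p\ \ge\ \prod_{i\in R}\rho_i\prod_{i\notin R}\chi_i.\tag{4}$$
*If $R=\{1,2,3\}$, this also holds for every single-sender code for $D$.*

*Proof.* We count the pairs $(y,c)$ in which $y$ is a value of $(\mathbf x_i)_{i\in R}$ and $c$ is the codeword of some message tuple extending $y$.

First fix $y$, which includes $\mathbf x_3$. By (3), each sender $S_i$ with $i\notin R$ produces at least $\chi_i$ words as $\mathbf x_i$ varies. These blocks can be varied separately, and each affects only its own sender. So $y$ lies in at least $\prod_{i\notin R}\chi_i$ pairs.

Next fix $c$. Order $R$ so that every arc of $H[R]$ points to an earlier vertex, and choose the blocks of $y$ in that order. A receiver in $V_i$, for $i\in R$, has side-information only in $\mathbf x_i$ and in earlier blocks. Once the earlier blocks are chosen, the values of $\mathbf x_i$ that can occur with them and with $c$ are therefore pairwise non-confusable in $D_i$. There are at most $\alpha_i$ such values, so $c$ lies in at most $\prod_{i\in R}\alpha_i$ pairs.

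Comparing the two counts gives
$$\prod_{i\in R}2^{tn_i}\prod_{i\notin R}\chi_i\ \le\ 2^p\prod_{i\in R}\alpha_i,$$
which is (4). If $R=\{1,2,3\}$, the first count says only that every tuple has a codeword, which is also true for a single sender. ∎

*Proof of Theorem 1(ii).* By (3), $p_1\ge\ell_1$ and $p_2\ge\ell_2$. Fixing $\mathbf x_1$ and $\mathbf x_2$ turns the whole codeword into a code for $D_3$, so $p\ge\ell_3$. ∎

*Proof of Theorem 1(iii).* Let $A$ be admissible. Set the messages of the parts outside $A$ to zero and delete their receivers. This leaves a code of the same length for a problem in which those parts are empty and $\{1,2,3\}$ is admissible.

In that problem, the set $R$ of vertices reachable from 3, including 3 itself, satisfies the hypotheses of Lemma 2. By Lemma 1 and (2),
$$2^p\ \ge\ \prod_{i\in A}\rho_i\ \ge\ \prod_{i\in A}\frac{\chi_i}{tN+1}\ \ge\ \frac{2^{\ell(A)}}{(2tN+2)^3}.\tag{5}$$
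Take logarithms and maximize over $A$. ∎

### B. A matching upper bound

*Proof of Theorem 1(i).* Let $w_i$ be the $\ell_i$-bit codeword of $\mathbf x_i$ in an optimal code for $D_i$. It suffices to deliver $w_i$ to the receivers in $V_i$. Sender $S_s$ can compute $w_s$ and $w_3$.

If $\{1,2,3\}$ is admissible, send all three words. Otherwise the interaction is fully participated, so an arc $i\to j$ means that every receiver in $V_i$ can compute $w_j$. Let $J=\{i\in\{1,2\}:i\rightleftarrows3\}$.

*Suppose that $J\ne\emptyset$.* Pair bits of $w_3$ with bits of the words $w_i$, $i\in J$, until one of the two supplies runs out. Send the XOR of each pair, and send all other bits uncoded. Each XOR can be formed by one of the senders, and a receiver that needs one bit of a pair knows the other. The length is $\ell(\{1,2\})$ if $w_3$ runs out, and $\ell(\{1,2,3\}\setminus J)$ otherwise. Both sets are admissible.

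*Suppose that $J=\emptyset$.* Every proper subset is now admissible, and the full set is not. A path from 3 to a cycle, together with that cycle, must then use all three vertices. So every vertex of $H$ has an outgoing arc.

Let $w_i'$ consist of the first $\min\{\ell_1,\ell_2,\ell_3\}$ bits of $w_i$. The senders transmit $w_1'\oplus w_3'$ and $w_2'\oplus w_3'$, and send the bits outside the three prefixes uncoded. Every receiver knows one prefix and so recovers all three. The length is the sum of the two largest $\ell_i$, and every pair is admissible. ∎

*Completion of the proof of Theorem 1.* Dividing (i) and (iii) by $t$ and letting $t\to\infty$ gives (1).

Suppose that the maximum in (1) is attained at $A$ and that $H[A]$ is acyclic. After deleting the parts outside $A$, we may take $R=\{1,2,3\}$ in Lemma 2. Then (5) holds for single-sender codes too, so
$$\beta(D)\ge\sum_{i\in A}\beta(D_i)=\beta(D,G_o).$$
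The reverse inequality holds because one sender can simulate two. ∎

### C. Finite message length when no arc leaves vertex 3

*Proof of Theorem 2.* Coding the parts separately gives $\epsilon\le0$. Lemma 2 with $R=\{3\}$ gives $2^p\ge\chi_1\chi_2\rho_3$. Since $\log\chi_i>\ell_i-1$, we get $\epsilon>-3-\log(\chi_3/\rho_3)$. As $\epsilon$ is an integer,
$$\epsilon\ \ge\ -2-\lceil\log(\chi_3/\rho_3)\rceil.\tag{6}$$
Lemma 1 now gives part (i). Part (ii) is proved in the Appendix. ∎

**Remark 2.** By (6), the statement $\epsilon\in\{-2,-1,0\}$ of [4, Theorem 5] does hold under the extra assumption $\chi_3=\rho_3$. No assumption on $D_1$ or $D_2$ is needed.

## VI. Generalizing to Multiple Senders

Let there be $N'$ senders and parts $V_0,V_1,\dots,V_{N'}$. Sender $S_s$ holds its private block $\mathbf x_s$ and the common block $\mathbf x_0$. Define $H$ on $\{0,\dots,N'\}$ as before, and put $\epsilon=t\beta_t(D,G_o)-\sum_i\ell_i$.

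**Theorem 3.** *In this setting the following hold.*

- *(i) If no cycle of $H$ is reachable from 0, then $\beta(D,G_o)=\sum_i\beta(D_i)$.*
- *(ii) If no arc of $H$ leaves 0, then $-N'-\lceil\log(tn_0+1)\rceil\le\epsilon\le0$.*
- *(iii) If a cycle is reachable from 0 and the interaction is fully participated, then $\beta(D,G_o)\le\sum_i\beta(D_i)-1$.*

*Proof.* Separate coding gives the upper bounds in (i) and (ii). The proofs of (3) and Lemma 2 do not depend on the number of private parts, so (4) holds with 0 in the role of 3.

For (i), let $R$ be the set reachable from 0. As in (5), we get $\epsilon\ge-(N'+1)\log(2tN+2)$. Divide by $t$ and let $t\to\infty$.

For (ii), take $R=\{0\}$. This gives $\epsilon>-(N'+1)-\log(\chi_0/\rho_0)$, and we conclude as in Theorem 2(i).

For (iii), let $U$ consist of the vertices of a cycle and of a path from 0 to it. Each $i\in U$ has an out-neighbor in $U$. In particular $V_i$ is non-empty, so $\ell_i\ge t$. Let $w_i'$ be the first $t$ bits of $w_i$. For $i\in U\setminus\{0\}$, sender $S_i$ transmits $w_i'\oplus w_0'$. All bits outside the prefixes $w_i'$, $i\in U$, are sent uncoded. Each receiver in a part of $U$ knows one of these prefixes and so recovers them all. This saves $t$ bits over separate coding. ∎

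## VII. Discussions

- *What the count replaces.* The existing proof uses the additivity theorem of [6], [7] for Case I and for the lower bounds in Cases II-C and II-D. For Case II-A, it uses two-sender colorings and a decomposition of $\Gamma_t(D)$ into blocks, rows and columns [4, Section IV and Appendices B and C]. Lemmas 1 and 2 replace both tools. The two halves of the count explain Definition 3. Parts reachable from the common part are separated by acyclicity, and the other parts are separated because they belong to different senders.

- *Where the two-bit claim fails.* It is correctly shown in [4, Appendix C] that confusable values of $\mathbf x_3$ need disjoint sets of at least $\chi_1\chi_2$ codewords each. It is then inferred that $\chi_1\chi_2\chi_3$ codewords are needed in all. However, the sets belonging to non-confusable values may overlap in part, and counting gives only $\chi_1\chi_2\rho_3$. Lemma 3 below shows that $\chi_3/\rho_3$ is unbounded. Adding one-receiver private parts to our examples also refutes the finite-length formula in [4, Proposition 4 and Theorem 9].

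## VIII. Concluding Remarks and Open Problems

We derived the asymptotic rates of [4], as completed in [5], from one counting inequality and XOR codes. The finite-length entries of [4, Table I] follow as well, except for the two-bit estimate, which is false and has been replaced. Two questions remain.

- **The size of the finite-length saving.** When no arc leaves 3, the worst-case saving $-\epsilon$ is unbounded but at most logarithmic in $tn_3$. We do not know its true order.
- **A fixed problem with long messages.** Our counterexamples depend on $t$. We do not know whether $\epsilon$ stays bounded as $t\to\infty$ for each fixed problem in which no arc leaves 3.

## Appendix: Proof of Theorem 2(ii)

This appendix is needed only for the counterexamples. It uses one outside result.

**Lovász's theorem [10].** *For integers $s\ge1$ and $m\ge2s$, the graph whose vertices are the $s$-subsets of an $m$-set, with disjoint subsets adjacent, has chromatic number $m-2s+2$.*

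The graph $G$ below and the averaging over translates come from Alon et al. [8, Section 3.2], whose example is not unicast. We make it unicast by passing to the complement of a line digraph. The coloring argument for line digraphs is due to Harner and Entringer [11]. Chawin and Haviv [12] used line digraphs to bound the length of index codes from below.

**Lemma 3.** *For every integer $M\ge1$ there is a side-information digraph $E$ with $\beta_1(E)\ge M$ and $\rho(\Gamma_1(E))\le6$.*

*Proof.* **Construction.** Put $d=2^{2^M}$ and $m=2s+d$. Let $B\subseteq\mathbb F_2^m$ consist of the vectors of Hamming weight less than $s$. By the symmetry of binomial coefficients,
$$2^m-2|B|=\sum_{j=s}^{s+d}\binom mj\le(d+1)\binom m{\lfloor m/2\rfloor}=o(2^m)\qquad(s\to\infty).$$
Fix $s\ge1$ with $|B|\ge2^m/3$.

Let $G$ be the graph on $\mathbb F_2^m$ in which $u\sim v$ when $u+v$ has weight at least $2s$. Every translate of $B$ is independent in $G$. The vectors of weight $s$ induce the graph in Lovász's theorem, so $\chi(G)>d$.

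The vertices of $E$ are the ordered pairs $(u,v)$ with $u\sim v$. Receiver $(u,v)$ knows every message except its own and those indexed by pairs of the form $(v,w)$.

**Every code is long.** Let $\phi$ be a proper coloring of $\Gamma_1(E)$ with $q$ colors. Let $e_{(u,v)}$ be the tuple with a single 1, in position $(u,v)$. Assign to each vertex $u$ of $G$ the set
$$\Phi(u)=\{\phi(e_{(u,v)}):v\sim u\}.$$
If $u\sim v$, then $e_{(u,v)}$ is confusable with every $e_{(v,w)}$ at receiver $(u,v)$. Hence $\phi(e_{(u,v)})$ lies in $\Phi(u)$ but not in $\Phi(v)$. So $\Phi$ is a proper coloring of $G$, and $2^q\ge\chi(G)>2^{2^M}$. By (2), $\beta_1(E)\ge M$.

**There is a large independent set.** For a tuple $x$ of one-bit messages, define the linear maps
$$\pi(x)=\sum_{(u,v)}x_{(u,v)}\in\mathbb F_2,\qquad \sigma(x)=\sum_{(u,v)}x_{(u,v)}\,u\in\mathbb F_2^m.$$
For $a\in\mathbb F_2$ and $b\in\mathbb F_2^m$, let
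$$I_{a,b}=\{x:\pi(x)=a,\ \sigma(x)\in b+B\}.$$

Suppose that $x,x'\in I_{a,b}$ are confusable at $(u,v)$. Then $z=x+x'$ has a 1 in position $(u,v)$, and all its other 1s are in positions $(v,w)$. Since $\pi(z)=0$, the number of these other 1s is odd. Thus
$$\sigma(x)+\sigma(x')=\sigma(z)=u+v.$$
This makes $\sigma(x)$ and $\sigma(x')$ adjacent in $G$, although both lie in the independent set $b+B$. So each $I_{a,b}$ is independent in $\Gamma_1(E)$.

Every tuple lies in exactly $|B|$ of the $2^{m+1}$ sets $I_{a,b}$. One of these sets therefore contains at least a fraction $|B|/2^{m+1}\ge1/6$ of all tuples. ∎

*Proof of Theorem 2(ii).* Take $E$ from Lemma 3 with $M=K+3t$, and let $n$ be its number of vertices. Let $kE$ be the disjoint union of $k$ copies of $E$. Put $a_k=t\beta_t(kE)$, with $a_0=0$. Fixing all but one bit of each message shows that $a_1\ge\beta_1(E)\ge K+3t$.

A product of independent sets, one from each copy, is independent in $\Gamma_1(kE)$. By Lemma 1, for large $k$,
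$$\chi(\Gamma_1(kE))\le(kn+1)6^k\le8^k.$$
Coding the $t$ bit positions separately then gives $a_k\le3tk$. Hence $a_{j+1}-a_j\le3t$ for some $j$, and $j\ge1$ because $a_1>3t$.

Let $D_1=jE$ and $D_3=E$, and let $D_2$ be a single vertex. Then $\ell_1=a_j$, $\ell_2=t$ and $\ell_3=a_1$. Place any arcs between the parts, and let the receivers ignore them. Sender $S_1$ holds the messages of all $j+1$ copies of $E$ and serves their receivers with $a_{j+1}$ bits. Sender $S_2$ sends its private message uncoded. Therefore
$$\epsilon\le(a_{j+1}+t)-(a_j+t+a_1)\le3t-(K+3t)=-K.\qquad∎$$
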